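# Distributed Testing of Purity and Pure-State Equality with Communication Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Doosti, Sweke and Wadhwa, each of $m$ nodes holds one copy of an unknown $n$-qubit state and sends $n_c$ bits and $n_q\le n$ qubits to a central node. We study nodes that share randomness but no entanglement. Let $d=2^n\ge4$ and $K=2^{n_q}\min\{2^{n_c+n_q},d\}$. For $n_q\ge1$, $n_c+n_q\ge2$ and $\eta$ below an absolute constant, we show that
$$\Theta\Big(\frac{d}{\sqrt{K\eta}}+\frac{d}{K\eta}+\frac1\eta\Big)$$
nodes are necessary and sufficient to distinguish pure states from states with largest eigenvalue at most $1-\eta$. The same bound, with $\eta=\epsilon^2$, is tight for testing whether two unknown pure states are equal or $\epsilon$-far.

Mixedness-preserving channels, which are optimal for state certification, are suboptimal here. With two-qubit messages and $n\ge6$, they need $\Theta(d/\eta^2)$ nodes to test purity, whereas the optimum is $\Theta(d/\eta)$. We also determine the complexity of inner product estimation in this model, answering a question of Doosti, Sweke and Wadhwa. Our tester applies a rank test to deliberately rank-deficient messages. Our main lower bound replaces the Ingster–Suslina method by an interpolation along Brownian motion on pure states.

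## 1 Introduction

Two basic questions about unknown quantum states are whether a state is pure and whether two pure states coincide. In the *centralized* setting, the SWAP test answers both with a number of copies that does not depend on the dimension. It also estimates the inner product of two mixed states. However, it requires two complete copies to be in the same place.

Doosti, Sweke and Wadhwa [DSW26] introduced a *distributed* setting in which every copy must first pass through a short message. They certify a known state by applying a random partial trace at each node and a Hilbert–Schmidt test at the central node. They proved this optimal among *mixedness-preserving* strategies, and later work removed that assumption [Che26, CDSW26]. They also observed that their algorithm can compare two unknown states, and asked for the best channel for estimating inner products. This leads to the question studied here:

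> *How many nodes does it take to do the work of a SWAP test, and is the random partial trace still the right channel?*

We find that it is the right channel for estimation, but not for testing.

### 1.1 Framework

We use the $(n_c,n_q,R,0)$-model of [DSW26]. Each of $m$ nodes holds one copy of a state and sends $n_c$ bits and $n_q$ qubits to the central node $N_c$, which may measure all messages jointly. There is no other communication and no shared entanglement. Randomness is public or private, according to $R$. The complexity of a problem is the least $m$ that gives success probability $3/4$. In two-state problems, half of the nodes hold each state.

**Definition 1.1.** We consider three problems, in which no party has a description of the inputs.

1. *$\eta$-purity testing:* accept if $\rho$ is pure, and reject if $\lambda_{\max}(\rho)\le1-\eta$.
2. *$\epsilon$-equality testing:* given pure states $\psi,\phi$, accept if $\psi=\phi$, and reject if $\|\psi-\phi\|_1\ge\epsilon$.
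3. *$\epsilon$-inner product estimation:* given arbitrary states $\rho,\sigma$, estimate $\operatorname{tr}(\rho\sigma)$ to additive error $\epsilon$.

Throughout, $d=2^n\ge4$, $n_q\le n$, and $\epsilon,\eta>0$ are below a small absolute constant. We write
$$k=2^{n_c},\quad q=2^{n_q},\quad K=q\min\{kq,d\},\qquad F(x)=\frac{d}{\sqrt K\,x}+\frac{d}{Kx^2}+\frac1{x^2}.$$
A strategy with $n_c=0$ is *mixedness preserving* if, for every value of the public coins, every node's channel maps $I/d$ to $I/q$.

### 1.2 Our results

Our main result determines the complexity of both testing problems.

**Theorem 1.2.** *Let $n_q\ge1$ and $n_c+n_q\ge2$. With public coins, $\eta$-purity testing has complexity $\Theta(F(\sqrt\eta))$, and $\epsilon$-equality testing has complexity $\Theta(F(\epsilon))$. The testers never reject a yes-instance. The lower bounds allow two-sided error and arbitrary channels.*

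Two natural classes of strategies fall short of these rates.

**Theorem 1.3.** *With public coins, the following hold.*

*(a) Let $n_c=0$ and $1\le n_q\le n/2-1$. Among mixedness-preserving strategies, $\eta$-purity testing has complexity $\Theta(F(\eta))$, and $\epsilon$-equality testing has complexity $\Theta(d/(q\epsilon^2))$.*

*(b) Let $n_q=0$. The two problems require $\Omega(d/(\sqrt K\eta))$ and $\Omega(d/(\sqrt K\epsilon^2))$ nodes, respectively.*

Thus, in the range of part (a), mixedness preservation costs an unbounded factor for purity testing, even at fixed dimension. For equality testing with $q=\sqrt d/2$ and $\epsilon=d^{-1/2}$, it raises the complexity from $\Theta(d)$ to $\Theta(d^{3/2})$.

Part (b) shows that one qubit can matter. Equality testing with unlimited classical messages needs $\Omega(\sqrt d/\epsilon^2)$ nodes. Adding a single qubit to each message reduces this to $\Theta(\sqrt d/\epsilon+1/\epsilon^2)$.

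For certification with short messages, public coins give a polynomial saving at every precision [DSW26, CDSW26]. For our testing problems, they give no saving at high precision.

**Theorem 1.4.** *Let $n_q\ge1$ and $n_c+n_q\ge2$. With private coins, $O(d^2\log d+(1+d/K)/\eta)$ nodes suffice for $\eta$-purity testing. This matches the public-coin complexity when $\eta\le1/(d^2\log d)$. The same holds for $\epsilon$-equality testing, with $\eta=\epsilon^2$.*

Finally, [DSW26, Section 1.5] doubt that their channel gives good rates for inner product estimation, and suggest that classical communication may be needed. We show that their channel is optimal.

**Theorem 1.5.** *Let $n_c+n_q\ge1$. With public coins, $\epsilon$-inner product estimation has complexity $\Theta(F(\epsilon))$, even under the promise $\rho=\sigma$. For $n_c=0$, the random partial trace attains this bound.*

| | Arbitrary channels ($n_q\ge1$, $n_c+n_q\ge2$) | Mixedness preserving ($n_c=0$, $1\le n_q\le n/2-1$) | Classical ($n_q=0$, $n_c\ge1$) |
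|---|---|---|---|
| Purity testing | $\Theta(F(\sqrt\eta))$ | $\Theta(F(\eta))$ | $\Omega(d/(\sqrt K\eta))$ |
| Equality testing | $\Theta(F(\epsilon))$ | $\Theta(d/(\sqrt K\epsilon^2))$ | $\Omega(d/(\sqrt K\epsilon^2))$ |
| Inner product estimation | $\Theta(F(\epsilon))$ | $\Theta(F(\epsilon))$ | $\Theta(F(\epsilon))$ |

*Table 1: Our public-coin bounds.*

### 1.3 Technical overview

#### 1.3.1 Upper bounds

A node projects its copy onto a shared random subspace of dimension $qs$ and reports whether the projection succeeded. On success, it traces out an $s$-dimensional factor and sends the rest. A pure input then gives a message of rank at most $s$. An impure input places weight $\Omega(\eta)$ beyond the top $s$ eigenvalues.

The central node does not know the support of the messages, but a rank test detects the extra weight from $O(s^2+1/\eta)$ successful ones. Each of these costs about $d/(qs)$ nodes. The best choice is $s\approx\eta^{-1/2}$, subject to $s\lesssim\min\{q,d/q\}$. This choice and its two constraints produce the three terms of $F$. Classical bits let the nodes use several orthogonal subspaces at once.

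#### 1.3.2 Lower bounds

The quantum Ingster–Suslina method compares a mixture with a fixed product state, which must be inverted. Here both hypotheses are composite, and good protocols produce singular messages.

We instead start from a Haar-random pure state and perturb it by Brownian motion for time $T$. Our central lemma says that $N_c$ cannot tell whether the nodes received *one common* perturbation or *independent* ones. Independent perturbations are simply depolarizing noise.

We interpolate between these two situations. After independent noise of strength $t$, the messages are invertible, and the derivative of the interpolation has trace norm $O(m\sqrt{K/t}/d)$. This singularity is integrable, and the total is $O(m\sqrt{KT}/d)$. Equal states and $\sqrt T$-far states are then both close to the same depolarized ensemble. For the strategies of Theorem 1.3 there is no singularity, so $\sqrt T$ improves to $T$.

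### 1.4 Prior work

**Distributed certification:** The model of [DSW26] extends that of Acharya, Canonne and Tyagi [ACT20]. For $2\le kq\le d$, public-coin certification has complexity $\Theta(d^2/(\sqrt K\epsilon^2))$ [Che26, CDSW26]. We use the symmetrized $\chi^2$-norm that [CDSW26] combine with the method of [OW25]. Our estimator uses their instrument with a statistic in the style of [BOW19]. Our Lemma 5.1 is a weighted form of [DSW26, Lemma 5.4].

**Compression and rank testing:** Random partial traces onto $q$ dimensions preserve the geometry of pure states in about $q^2$ dimensions. This is familiar from quantum identification [HW12] and dimension reduction [HMS15]. In identification, the receiver knows the state it is testing for. The case $s=1$ of our channel is the random projection of [Sen18, AS24]. The centralized rank test, and its analysis by decreasing subsequences, are due to O'Donnell and Wright [OW15].

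**Inner product and purity estimation:** Anshu, Landau and Liu [ALL22] proved the rate $\Theta(\sqrt d/\epsilon+1/\epsilon^2)$ for two parties with unlimited classical communication. Two-party models with limited quantum communication appear in [AS24, GHYZ24]. These do not determine the complexity in the present model. Our $d/(K\epsilon^2)$ estimation bound extends an argument of Lee and Wadhwa [LW26] from measurements to quantum messages.

**Lower bound methods:** Our first-order estimates are Fisher information bounds in the spirit of [BHÖ19]. Semigroup interpolation is a classical tool [BGL14]. The new step is its use to decouple quantum messages.

### 1.5 Discussion

Three features of distributed certification do not extend to all testing problems: the optimality of the partial trace, the harmlessness of mixedness preservation, and the need for public coins at high precision.

Several cases remain open. Theorem 1.2 does not cover a message of one qubit and no bits. We do not determine the private-coin complexity at moderate precision. Closeness testing for rank-two states needs a further idea, since such states can differ while having the same support.

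**Organization.** Section 2 collects standard facts, and Section 3 proves the upper bounds. Section 4 develops the interpolation, and Section 5 proves the lower bounds.

## 2 Preliminaries and notation

We write $\psi=|\psi\rangle\langle\psi|$, and $\|\cdot\|_p$ for Schatten norms. Once the public coins are fixed, each node applies a channel $\Phi=\bigoplus_{x\in[k]}\Phi^x$, whose output has $k$ diagonal blocks of size $q$. In lower bounds we restrict the output space to the support of $\Phi(I)$. Inverses of singular matrices are taken on their supports.

For an invertible state $\beta$, let $\langle X,Y\rangle_\beta=\operatorname{tr}(X^\dagger\beta^{-1/2}Y\beta^{-1/2})$. This inner product factorizes over tensor products and satisfies
$$\langle\beta,X\rangle_\beta=\operatorname{tr}X,\qquad \|X\|_1\le\|X\|_\beta.\tag{2.1}$$
The inequality is Hölder's, applied to $X=\beta^{1/4}(\beta^{-1/4}X\beta^{-1/4})\beta^{1/4}$.

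*Weak Schur sampling* is a state-independent measurement on $r$ copies whose outcome is a Young diagram. We need only the following consequence of the RSK correspondence.

**Lemma 2.1** (see [OW15]). *Let $\tau$ be a state with eigenvalues $\mu_1,\dots,\mu_q$, listed in any order. The number of rows obtained by weak Schur sampling on $\tau^{\otimes r}$ is distributed as the length of the longest strictly decreasing subsequence of $r$ independent letters drawn from $\mu$.*

The two testing problems are related as follows.

**Lemma 2.2.** *An $m$-node protocol for $(\epsilon^2/16)$-purity testing gives a $2m$-node protocol for $\epsilon$-equality testing that uses the same channels.*

*Proof.* The $i$th node holding $\psi$ and the $i$th node holding $\phi$ both apply $\Phi_i$. The central node keeps one of their messages at random, which gives it $\Phi_i(\rho)$ for $\rho=(\psi+\phi)/2$. This state is pure if $\psi=\phi$. If $\|\psi-\phi\|_1\ge\epsilon$, then $\lambda_{\max}(\rho)=(1+|\langle\psi|\phi\rangle|)/2\le1-\epsilon^2/16$. ∎

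### 2.1 Moment and tail bounds

For Haar-random $\psi$ and $U$, and traceless Hermitian $A$,
$$\mathbb E\,\psi^{\otimes r}=\frac{\sum_{\pi\in S_r}\pi}{d(d+1)\cdots(d+r-1)},\tag{2.2}$$
$$\mathbb E\big[\operatorname{tr}(AU\rho U^\dagger)\operatorname{tr}(AU\sigma U^\dagger)\big]=\frac{\operatorname{tr}A^2}{d^2-1}\Big(\operatorname{tr}\rho\sigma-\frac1d\Big).\tag{2.3}$$

Sums over $H$ range over a Hilbert–Schmidt orthonormal basis of the Hermitian $d\times d$ matrices. Let $\partial_H$ denote differentiation at $\theta=0$ along $U\mapsto e^{i\theta H}U$, or along $\psi\mapsto e^{i\theta H}\psi e^{-i\theta H}$. The Poincaré inequality on the unitary group, a consequence of its log-Sobolev inequality [Mec19, Chapter 5], states that for smooth real $f$,
$$\operatorname{Var}f(U)\le\frac Cd\,\mathbb E\sum_H(\partial_Hf)^2.\tag{2.4}$$

A real $a\times b$ standard Gaussian matrix with $a\ge b$ satisfies [DS01, Theorem II.13]
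$$\Pr[\sigma_{\min}\le\sqrt a-\sqrt b-x]\le e^{-x^2/2}.\tag{2.5}$$
Finally, the Chernoff bound gives $\Pr[\operatorname{Poi}(\nu)>2\nu+x]\le e^{-x}$.

## 3 Upper bounds

By Lemma 2.2, the upper bounds in Theorems 1.2 and 1.4 reduce to purity testing. Replace $k$ by $\min\{k,d/q\}$, which leaves $K$ unchanged. If now $k=1$, then $q\ge4$, and we use one qubit as a classical bit, which halves $K$. For testing we may therefore assume $k,q\ge2$ and $kq\le d$.

Let $s$ be an integer with
$$1\le s\le s_{\max}:=\max\{1,\min\{q/16,\ d/(kq)\}\}.$$
Fix $k/2$ orthogonal subspaces of $\mathbb C^d$, called *blocks*, and identify each with $\mathbb C^q\otimes\mathbb C^s$.

**Algorithm 1** (parameters $s$, $\nu$ and a unitary $U$).

1. Each node applies $U$ and measures which block, if any, contains its state.
2. On outcome $j$, it traces out $\mathbb C^s$ and sends $j$ with the remaining register. If no block is found, it sends a failure label.
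3. $N_c$ draws $M\sim\operatorname{Poi}(\nu)$ and keeps the first $M$ messages. If there are fewer than $M$ nodes, it accepts.
4. For each $j$, it applies weak Schur sampling to the kept messages labelled $j$. It rejects if some diagram has more than $s$ rows, and accepts otherwise.

For a vector $g$, let $A_j(g)$ be the component of $Ug$ in block $j$, written as a $q\times s$ matrix. On the pure input $g$, the unnormalized message with label $j$ is $A_j(g)A_j(g)^\dagger$. This has rank at most $s$, so by Lemma 2.1 the algorithm always accepts.

Now suppose $\lambda_{\max}(\rho)\le1-\eta$. The spectrum of $\rho$ is majorized by $(1-\eta,\eta,0,\dots,0)$. Hence $\rho$ is a convex combination of states $(1-\eta)gg^\dagger+\eta hh^\dagger$ with $g,h$ orthonormal. Fix such a decomposition, and define the $q\times2s$ matrices
$$Z_j(g,h)=[A_j(g)\ \ A_j(h)].$$

**Lemma 3.1.** *There is an absolute constant $c_0>0$ such that the following holds with $\kappa=c_0q/d$. For each block $j$ and orthonormal pair $(g,h)$, a Haar-random $U$ gives $\sigma_{\min}(Z_j(g,h))\ge2\sqrt\kappa$ with probability at least $0.98$.*

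Call block $j$ *good* if $\sigma_{\min}(Z_j(g,h))\ge\sqrt\kappa$ for pairs of total weight at least $1/2$.

**Lemma 3.2.** *Fix $U$, let $\nu=16y/\kappa$, and suppose that $s=1$ or $y\ge4s$. With an unlimited supply of nodes, the blocks cause rejection independently. Each good block does so with probability at least $\frac14\min\{1,y\}\min\{1,ys\eta\}$.*

We prove both lemmas in Section 3.2.

### 3.1 Upper bound proofs for testing

*Proof of the upper bound in Theorem 1.2.* Draw a Haar-random $U$ with the public coins, and set
$$s=\min\big\{s_{\max},\ \max\{1,\lfloor(k\eta)^{-1/2}\rfloor\}\big\},\qquad y=\frac4{\sqrt{k\eta}}+\frac4{ks\eta}.$$
If $s\ge2$, then $y\ge4s$, so Lemma 3.2 applies.

By Lemma 3.1 and Markov's inequality, each block fails to be good with probability at most $0.04$. Hence at least half of the blocks are good with probability at least $0.92$. In that case their rejection probabilities sum to at least
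$$\tfrac1{16}\min\{k,\ ky,\ kys\eta,\ ky^2s\eta\}\ge\tfrac18.$$
With $\lceil2\nu+5\rceil$ nodes, the algorithm therefore rejects with probability at least $0.92(1-e^{-1/8})-e^{-5}>0.09$. Sixteen independent repetitions raise this above $3/4$.

It remains to bound $\nu=O(dy/q)$. If $s<s_{\max}$, then $s\ge1/(2\sqrt{k\eta})$, so $\nu=O(d/\sqrt{K\eta})$. Otherwise we use
$$\frac{d}{qks_{\max}\eta}\le\frac{16}\eta\Big(1+\frac dK\Big).\tag{3.1}$$
In both cases $\nu=O(F(\sqrt\eta))$. ∎

*Proof of Theorem 1.4.* The quantity $\sigma_{\min}(Z_j(g,h))$ is $1$-Lipschitz in $(g,h)$. The orthonormal pairs have a $\sqrt\kappa$-net of size $e^{O(d\log d)}$. Apply Lemma 3.1 and Hoeffding's inequality to independent Haar unitaries, and take a union bound over the net. This yields fixed unitaries $U_1,\dots,U_B$, with $B=O(d\log d)$, such that every pair has $\sigma_{\min}\ge\sqrt\kappa$ in at least $3/4$ of the $Bk/2$ resulting blocks. For every no-instance, at least half of these blocks are then good.

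Run Algorithm 1 once for each unitary, with $s=s_{\max}$ and $y=4s+4/(Bks\eta)$, on $\lceil2\nu+\ln(100B)\rceil$ nodes. The rejection probabilities of the good blocks again sum to at least $1/8$. The probability that some run lacks nodes is at most $0.01$. A constant number of repetitions therefore suffices. By (3.1) and $s\le q$, the total number of nodes is $O(d^2\log d+(1+d/K)/\eta)$. Optimality for small $\eta$ follows from Theorem 1.2. ∎

**Remark 3.3.** If $q^2\ge16d$, we can use a single block with $s=d/q$ and no label. The channel is then the mixedness-preserving partial trace. The proofs of Lemmas 3.1 and 3.2 apply unchanged, and $y=4s+1/(s\eta)$ gives a purity tester with $O(d^2/q^2+1/\eta)$ nodes. The range of $n_q$ in Theorem 1.3(a) is thus optimal up to three qubits.

### 3.2 Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* Realize $[Ug\ \ Uh]$ through the polar decomposition $[Ug\ \ Uh]\,Q$ of a $d\times2$ standard complex Gaussian matrix. Then $X=Z_j(g,h)(Q\otimes I_s)$ is a $q\times2s$ standard complex Gaussian matrix, and
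$$\sigma_{\min}(Z_j)\ge\sigma_{\min}(X)/\|Q\|_\infty.$$
By Markov's inequality, $\|Q\|_\infty^2\le200d$ with probability at least $0.99$.

Write $X=(X_1+iX_2)/\sqrt2$ with $X_1,X_2$ real. Then $\sigma_{\min}(X)\ge\sigma_{\min}([X_1\ X_2])$. If $q\ge256$, then $4s\le q/4$, and (2.5) gives $\sigma_{\min}(X)\ge\sqrt q/4$ with probability at least $0.99$. Only finitely many pairs $(q,s)$ remain. For each of them $2s\le q$, so $\sigma_{\min}(X)>0$ almost surely, and a smaller absolute constant works. ∎

*Proof of Lemma 3.2.* For $\tau\succeq0$, let $\operatorname{tail}_i(\tau)$ be the sum of all but its $i$ largest eigenvalues. This function is nonnegative, and it is concave by Ky Fan's principle.

The pair $(g,h)$ contributes $Z_j\Lambda Z_j^\dagger$ to block $j$, where $\Lambda=(1-\eta)I_s\oplus\eta I_s$. Its nonzero eigenvalues are those of $\Lambda^{1/2}Z_j^\dagger Z_j\Lambda^{1/2}$, which dominates $\kappa\Lambda$ when $\sigma_{\min}(Z_j)\ge\sqrt\kappa$. By concavity, the unnormalized message $\tau_j$ of a good block satisfies
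$$\operatorname{tail}_i(\tau_j)\ge(s-i)\frac\kappa4+\frac{s\kappa\eta}2\qquad(0\le i\le s).\tag{3.2}$$

We partition its eigenvalues into groups $\mathcal G_1,\dots,\mathcal G_s$ of mass at least $\kappa/8$ each, and a group $\mathcal G_0$ of mass at least $s\kappa\eta/2$. Let $a$ be the smaller of $s$ and the number of eigenvalues that are at least $\kappa/8$. Make the $a$ largest eigenvalues into singleton groups. If $a<s$, all remaining eigenvalues are below $\kappa/8$, and we greedily form $s-a$ groups with masses in $[\kappa/8,\kappa/4)$. By (3.2) with $i=a$, this is possible and leaves enough mass for $\mathcal G_0$.

The numbers of messages in different blocks are independent Poisson variables. By Lemma 2.1, we may model block $j$ by letters arriving in a Poisson process on $[0,\nu]$, at rates given by the eigenvalues of $\tau_j$. Order the letters so that $\mathcal G_0>\mathcal G_1>\dots>\mathcal G_s$. The block causes rejection if a letter of $\mathcal G_0$ arrives in the first half of the interval, and letters of $\mathcal G_1,\dots,\mathcal G_s$ arrive in that order in the second half. This has probability at least
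$$(1-e^{-4ys\eta})\Pr[\operatorname{Poi}(y)\ge s].$$
Now use $1-e^{-x}\ge\frac12\min\{1,x\}$. This bounds the first factor, and also the second when $s=1$. If $s\ge2$, then $y\ge4s\ge8$, and Chebyshev's inequality shows that the second factor is at least $1/2$. ∎

### 3.3 Inner product estimation

*Proof of the upper bound in Theorem 1.5.* Assume $kq\le d$ as before, and write $\mathbb C^d=\mathbb C^k\otimes\mathbb C^q\otimes\mathbb C^s$ with $s=d/(kq)$. Let $\Phi$ measure the first factor and discard the third.

A *batch* consists of $r\le d$ nodes of each type, which share a Haar-random $U$. They send $\alpha=\Phi(U\rho U^\dagger)$ and $\beta=\Phi(U\sigma U^\dagger)$. Let $\alpha_0,\beta_0$ be the traceless parts of these states. Let $E_1,\dots,E_{K-1}$ be an orthonormal basis of the traceless Hermitian block-diagonal matrices, and set
$$O=\sum_aE_a\otimes E_a=\sum_x|x\rangle\langle x|^{\otimes2}\otimes\mathrm{SWAP}-\frac I{kq}.$$
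The central node measures the average of $O$ over the $r^2$ pairs of messages of different types.

**Mean.** Given $U$, the outcome has mean $f(U)=\operatorname{tr}(\alpha_0\beta_0)$. Applying (2.3) to each $E_a\otimes I_s$ gives
$$\mathbb Ef=\lambda\Big(\operatorname{tr}\rho\sigma-\frac1d\Big),\qquad\lambda=\frac{(K-1)s}{d^2-1}\in\Big[\frac q{2d},\frac qd\Big].\tag{3.3}$$

**Variance.** Put $V=\operatorname{tr}(\alpha\beta_0^2)+\operatorname{tr}(\beta\alpha_0^2)$. Let $p$ be the probability, given $U$, that two messages of different types have the same label. Disjoint pairs are uncorrelated, so the conditional variance is at most $p/r^2+V/r$. Formula (3.3), applied to the labels alone, gives $\mathbb Ep\le1/k+1/d\le2/k$. Moreover,
$$\sum_H(\partial_Hf)^2=\big\|[U\rho U^\dagger,\beta_0\otimes I_s]+[U\sigma U^\dagger,\alpha_0\otimes I_s]\big\|_2^2\le8V,$$
so (2.4) gives $\operatorname{Var}f=O(\mathbb EV/d)$.

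The quantity $\operatorname{tr}(\alpha\beta_0^2)$ is linear in $\rho$ and convex in $\sigma$, so it suffices to bound its mean for pure states. Conditioned on $\psi=U\sigma U^\dagger$, the mean of $U\rho U^\dagger$ is a mixture of $\psi$ and $(I-\psi)/(d-1)$. It is therefore at most $\psi+2I/d$, and
$$\mathbb E\operatorname{tr}(\alpha\beta_0^2)\le\mathbb E\operatorname{tr}\beta_0^3+\frac3{kq}\mathbb E\operatorname{tr}\beta_0^2\le\mathbb E\operatorname{tr}\beta_0^3+\frac3{kd}.$$
Expand $\beta_0$ in the basis $E_a$. Only the two $3$-cycles in (2.2) contribute. By Bessel's inequality and $\sum_aE_a^2\preceq qI$,
$$\mathbb E\operatorname{tr}\beta_0^3\le\frac{2s}{d^3}\sum_{a,b,c}|\operatorname{tr}(E_aE_bE_c)|^2\le\frac{2s}{d^3}\sum_{a,b}\|E_aE_b\|_2^2\le\frac{2q^2}{d^2}.$$
The other term of $V$ is symmetric.

Divide the outcome by $\lambda$ and add $1/d$. Since $r\le d$, this gives an unbiased estimate with variance
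$$O\Big(\frac{d^2}{Kr^2}+\frac{1+d/K}r\Big).$$
Given $N$ nodes of each type, with $N$ a power of two, take $r=\min\{N,d\}$ and average $N/r$ independent batches. The variance becomes $O(d^2/(KN^2)+(1+d/K)/N)$. By Chebyshev's inequality, $N=O(F(\epsilon))$ suffices. ∎

*Proof of the upper bounds in Theorem 1.3(a).* For $k=1$, the channel above is mixedness preserving. Since $\operatorname{tr}\rho^2\le\lambda_{\max}(\rho)$, estimating the purity to error $\eta/3$ tests it with $O(F(\eta))$ nodes.

For equality we use the protocol of [DSW26]. By their Lemma 3.3, $\|\alpha-\beta\|_2\ge\frac12\sqrt{q/d}\,\|\rho-\sigma\|_2$ with constant probability over $U$. By [BOW19, Theorem 1.4], $O(1/\delta^2)$ copies of two unknown states distinguish equality from $\|\cdot\|_2$-distance at least $\delta$, with any fixed small error probability. Pure states satisfy $\|\psi-\phi\|_2=\|\psi-\phi\|_1/\sqrt2$. A constant number of batches of size $O(d/(q\epsilon^2))$ therefore suffices. ∎

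## 4 Lower bound framework

Our hard distributions do not depend on the protocol, and our estimates are uniform over the allowed channels. We may therefore fix the public coins and consider fixed channels $\Phi_1,\dots,\Phi_m$. Unless stated otherwise, $\psi$ is Haar random.

Let $P_t=e^{t\mathcal L}$ be the Markov semigroup of Brownian motion on pure states, with generator $\mathcal L=\frac1{2d}\sum_H\partial_H^2$. The Haar measure is stationary for it. We apply it only to polynomials in $\psi$, entrywise for matrix-valued ones. Direct calculation gives
$$\mathcal L\psi=\frac Id-\psi,\qquad\sum_H\partial_H\psi\otimes\partial_H\psi=\sum_a\big(|a\rangle\langle\psi|\otimes|\psi\rangle\langle a|+|\psi\rangle\langle a|\otimes|a\rangle\langle\psi|\big),\tag{4.1}$$
where $a$ ranges over an orthonormal basis of $\psi^\perp$. Define
$$\psi_t=e^{-t}\psi+(1-e^{-t})\frac Id,\qquad\Omega_t(\psi)=\bigotimes_{i=1}^m\Phi_i(\psi_t).$$
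Thus $P_t\Omega_0$ describes the messages after a common perturbation, and $\Omega_t$ describes them after independent perturbations.

For a channel $\Phi$ and $t>0$, define the Gram matrix $G_{\Phi,t}(\psi)$ on $\psi^\perp$ by
$$G_{ab}=\big\langle\Phi(|a\rangle\langle\psi|),\ \Phi(|b\rangle\langle\psi|)\big\rangle_{\Phi(\psi_t)}.$$

**Lemma 4.1** (Decoupling). *For $0\le t_0\le t_1$,*
$$\mathbb E\big\|P_{t_1-t_0}\Omega_{t_0}(\psi)-\Omega_{t_1}(\psi)\big\|_1\le\frac{\sqrt2}d\sum_{i=1}^m\int_{t_0}^{t_1}e^{-2t}\,\mathbb E\|G_{\Phi_i,t}(\psi)\|_2\,dt.$$

*Proof.* Write $\beta_i=\Phi_i(\psi_t)$ and $G_i=G_{\Phi_i,t}(\psi)$. For $i<j$, let
$$X_{ij}=\sum_a\Phi_i(|a\rangle\langle\psi|)\otimes\Phi_j(|\psi\rangle\langle a|)\otimes\bigotimes_{l\ne i,j}\beta_l,$$
with each factor in its own position. Apply the product rule to $\mathcal L\Omega_t$. By (4.1), the terms with both derivatives on the same node sum to $\partial_t\Omega_t$. The remaining terms give
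$$\mathcal L\Omega_t-\partial_t\Omega_t=\frac{e^{-2t}}dW_t,\qquad W_t=\sum_{i<j}(X_{ij}+X_{ij}^\dagger).$$
Differentiating $P_{t_1-t}\Omega_t$ in $t$ and integrating, we obtain
$$P_{t_1-t_0}\Omega_{t_0}-\Omega_{t_1}=\frac1d\int_{t_0}^{t_1}e^{-2t}P_{t_1-t}W_t\,dt.$$
Convexity and stationarity give $\mathbb E\|P_{t_1-t}W_t\|_1\le\mathbb E\|W_t\|_1$.

Each $\Phi_i(|a\rangle\langle\psi|)$ is traceless. By (2.1), the summands of $W_t$ for different pairs are therefore orthogonal in $\langle\cdot,\cdot\rangle_{\Omega_t}$. Also,
$$\|X_{ij}\|_{\Omega_t}^2=\|X_{ij}^\dagger\|_{\Omega_t}^2=\sum_{a,b}(G_i)_{ab}\overline{(G_j)_{ab}}\le\|G_i\|_2\|G_j\|_2.$$
Hence
$$\|W_t\|_1^2\le4\sum_{i<j}\|G_i\|_2\|G_j\|_2\le2\Big(\sum_i\|G_i\|_2\Big)^2,$$
which proves the lemma. ∎

We also need a first-order estimate.

**Lemma 4.2.** *Let $\beta_1,\dots,\beta_m$ be states, and let $X_i=Y_i\beta_i^{1/2}$ be traceless. Then*
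$$\Big\|\sum_iX_i\otimes\bigotimes_{l\ne i}\beta_l\Big\|_1^2\le\sum_i\|Y_i\|_2^2.$$

*Proof.* The operator is the product of $\sum_iY_i\otimes\bigotimes_{l\ne i}\beta_l^{1/2}$ and $\bigotimes_l\beta_l^{1/2}$. The summands of the first factor are Hilbert–Schmidt orthogonal, since $\operatorname{tr}X_i=0$. The second factor has unit $2$-norm. Apply Hölder's inequality. ∎

## 5 Lower bounds

For a channel $\Phi$, put $\bar\beta=\Phi(I/d)$ and
$$S_1(\psi)=\sum_{a=1}^d\|\bar\beta^{-1/2}\Phi(|a\rangle\langle\psi|)\|_2^2,\qquad S_2(\psi)=\|\bar\beta^{-1/2}\Phi(\psi-I/d)\|_2^2.$$
The sum is over any orthonormal basis of $\mathbb C^d$. We use three channel bounds, proved in Section 5.1.

**Lemma 5.1.** *Every channel satisfies $\mathbb ES_1\le K$, $\mathbb ES_2\le K/d$ and $(\mathbb ES_2^2)^{1/2}\le3K/d$.*

**Lemma 5.2.** *Let $t\ge0$ and $\beta=\Phi(\psi_t)$. The linear map $\mathsf R(b)=\Phi(|b\rangle\langle\psi|)\beta^{-1/2}$ on $\psi^\perp$ has rank at most $kq^2$. It satisfies $\|\mathsf R(b)\|_2\le e^{t/2}\|b\|$ and $\Phi(|b\rangle\langle\psi|)=\mathsf R(b)\beta^{1/2}$.*

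**Lemma 5.3.** *Let $\Phi$ be mixedness preserving, with $k=1$, $q\ge2$ and $4q^2\le d$. Then $u(\psi)=q\,\lambda_{\min}(\Phi(\psi))$ satisfies $(\mathbb Eu^{-2})^{1/2}\le36$.*

These lemmas control the Gram matrix. Define $\mathsf L(a)=\beta^{-1/2}\Phi(|a\rangle\langle\psi|)$, so that $G_{\Phi,t}=\mathsf L^\dagger\mathsf R$. Whenever $\beta\succeq\gamma\bar\beta$, we get
$$\|G_{\Phi,t}\|_2\le\|\mathsf L\|_2\|\mathsf R\|_\infty\le e^{t/2}\sqrt{S_1/\gamma}.$$
We can always take $\gamma=1-e^{-t}$. Lemma 5.1 and $e^t-1\ge t$ then give
$$e^{-2t}\,\mathbb E\|G_{\Phi,t}\|_2\le\sqrt{K/t}\qquad\text{for every channel.}\tag{5.1}$$

Under the hypotheses of Lemma 5.3, we can instead take $\gamma=u$ and apply Cauchy–Schwarz. If $q=1$, all outputs commute, so $G_{\Phi,t}=\mathsf R^\dagger\mathsf R$ has rank at most $K$ and operator norm at most $e^t$. Thus
$$e^{-2t}\,\mathbb E\|G_{\Phi,t}\|_2\le6\sqrt K\qquad\text{in both settings of Theorem 1.3.}\tag{5.2}$$

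*Proof of the lower bound in Theorem 1.2.* By Lemma 2.2, it suffices to treat equality testing.

**The first term.** Let $\epsilon\le1/8$ and $T=2\epsilon^2$. Draw a Haar-random pure state $\chi$. Run two independent Brownian motions from $\chi$ for time $T$, ending at $\psi$ and $\phi$. We compare the inputs $(\psi,\psi)$ and $(\psi,\phi)$.

We first check that the second input is usually a no-instance. Put $z=1-\operatorname{tr}(\psi\phi)$ and $c=1-1/d\ge3/4$. By (4.1), the generator in either variable gives
$$\mathcal Lz=c-z,\qquad\mathcal Lz^2=2z(c-z)+\tfrac2dz(1-z)\le2z.$$
Therefore $\mathbb Ez=c(1-e^{-2T})\ge2cT(1-T)$ and $\mathbb Ez^2\le4cT^2$. The Paley–Zygmund inequality gives
$$\Pr[z\ge\mathbb Ez/10]\ge0.81\,c\,(1-T)^2\ge\tfrac12.$$
On this event $z\ge T/8$, so $\|\psi-\phi\|_1=2\sqrt z\ge\epsilon$.

A correct tester thus rejects the second input with probability at least $3/8$, and the first with probability at most $1/4$. For some value of the coins, the two average message states must differ by at least $1/4$ in trace norm.

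Let $\Omega^A_t,\Omega^B_t$ denote the products over the two halves of the nodes. The two average message states are
$$\mathbb E_\chi\,P_T(\Omega_0^A\otimes\Omega_0^B)(\chi)\qquad\text{and}\qquad\mathbb E_\chi\big[P_T\Omega_0^A(\chi)\otimes P_T\Omega_0^B(\chi)\big].$$
Apply Lemma 4.1 and (5.1) to all the nodes for the first state, and to each half separately for the second. Each state is within $3m\sqrt{KT}/d$ of $\mathbb E_\chi[\Omega_T^A(\chi)\otimes\Omega_T^B(\chi)]$. Hence $6m\sqrt{KT}/d\ge1/4$, that is, $m=\Omega(d/(\sqrt K\epsilon))$.

**The other two terms.** Draw a Haar-random orthonormal pair $(g,h)$, and let $v_\theta=\cos\theta\,g+\sin\theta\,h$. For each $\theta$, conditioned on $v_\theta$, the derivative $\dot v_\theta$ is a uniform unit vector in $v_\theta^\perp$. Lemma 5.2, with $t=0$ and $|\psi\rangle=v_\theta$, gives
$$\mathbb E\|\mathsf R(\dot v_\theta)\|_2^2\le\xi:=\min\{1,\ kq^2/(d-1)\}.$$
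The derivative of $\Phi(v_\theta v_\theta^\dagger)$ is $\mathsf R(\dot v_\theta)\beta^{1/2}$ plus its adjoint. By Lemma 4.2,
$$\mathbb E\|\partial_\theta\Omega_0^B(v_\theta v_\theta^\dagger)\|_1\le2\sqrt{m\xi}.$$
A correct tester distinguishes $(v_0,v_0)$ from $(v_0,v_\theta)$ at $\theta=\arcsin(\epsilon/2)$. Integrating in $\theta$ gives $m=\Omega(1/(\xi\epsilon^2))=\Omega((1+d/K)/\epsilon^2)$. ∎

The remaining proofs use one more estimate. For $t>0$, suppose that $\Phi_i(\psi_t)\succeq\gamma_i\Phi_i(I/d)$ for each $i$. Since $\partial_t\psi_t=-e^{-t}(\psi-I/d)$, Lemma 4.2 gives
$$\|\partial_t\Omega_t(\psi)\|_1^2\le\sum_iS_{2,i}(\psi)/\gamma_i,\tag{5.3}$$
where $S_{2,i}$ is the function $S_2$ for $\Phi_i$.

*Proof of the lower bounds in Theorem 1.3.* Repeat the argument for the first term, using (5.2) in place of (5.1). The two message states are now within $O(m\sqrt K\,T/d)$ of each other. Equality testing therefore needs $\Omega(d/(\sqrt K\epsilon^2))$ nodes. By Lemma 2.2, purity testing needs $\Omega(d/(\sqrt K\eta))$.

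In part (a), a purity tester must also distinguish $\psi$ from $\psi_{4\eta}$, whose largest eigenvalue is at most $1-\eta$. Lemmas 5.1 and 5.3 give $\mathbb E[S_2/u]\le108K/d$. Integrating (5.3),
$$\mathbb E\|\Omega_0(\psi)-\Omega_{4\eta}(\psi)\|_1\le4\eta\sqrt{108mK/d}.$$
Hence $m=\Omega(d/(K\eta^2))$. This also gives the term $1/\eta^2$, since $K\le d$. ∎

*Proof of the lower bound in Theorem 1.5.* The purity of $\psi_t$ is $1/d+(1-1/d)e^{-2t}$. For $\epsilon\le1/80$, its values at $t=1$ and $t=1+80\epsilon$ differ by more than $2\epsilon$. An estimator must therefore distinguish the two ensembles $\rho=\sigma=\psi_t$.

By stationarity, Lemma 4.1 and (5.1), their average message states are within $O(m\sqrt K\epsilon/d)$ of each other. By (5.3) with $\gamma_i=1/2$, they are also within $O(\epsilon\sqrt{mK/d})$. These bounds give the first two terms of $F(\epsilon)$.

For the third term, take $\rho=\sigma=\operatorname{diag}(p,1-p,0,\dots,0)$ with $p\in\{1/4,\ 1/4-3\epsilon\}$. The purities differ by at least $3\epsilon$. Distinguishing these two coins takes $\Omega(1/\epsilon^2)$ samples, even in the centralized setting. ∎

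### 5.1 Channel norm bounds

*Proof of Lemma 5.1.* Let $J_x=\sum_{a,b}|a\rangle\langle b|\otimes\Phi^x(|a\rangle\langle b|)$ be the Choi matrix of block $x$, and let $B_x=\operatorname{tr}_1J_x=\Phi^x(I)$. Averaging over $\psi$ gives
$$\mathbb ES_1=\sum_x\operatorname{tr}\big(J_x^2(I\otimes B_x^{-1})\big).$$

Let $w\in\mathbb C^d\otimes\mathbb C^q$ have marginals $w_1,w_2$. Both $\langle w|w_1^{-1}\otimes I|w\rangle$ and $\langle w|I\otimes w_2^{-1}|w\rangle$ equal its Schmidt rank, which is at most $q$. Thus $ww^\dagger\preceq q\,w_1\otimes I$ and $ww^\dagger\preceq q\,I\otimes w_2$. Summing over a spectral decomposition of $J_x$, and using $\operatorname{tr}_2J_x\preceq I$, we obtain
$$J_x\preceq qI,\qquad J_x\preceq q\,I\otimes B_x.$$
The first inequality bounds the $x$th summand by $q\operatorname{rank}B_x\le q^2$. The second bounds it by $q\operatorname{tr}J_x$. Since $\sum_x\operatorname{tr}J_x=d$, we get $\mathbb ES_1\le\min\{kq^2,qd\}=K$.

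By (2.2), $\mathbb E(\psi-I/d)^{\otimes2}=(\mathrm{SWAP}-I/d)/(d(d+1))$. Hence $\mathbb ES_2=(\mathbb ES_1-1)/(d+1)\le K/d$.

Finally, $S_2$ is a sum of terms $\operatorname{tr}(A\psi)^2$ with $A$ traceless and Hermitian. For each such $A$, (2.2) gives
$$\mathbb E\operatorname{tr}(A\psi)^4=\frac{3(\operatorname{tr}A^2)^2+6\operatorname{tr}A^4}{d(d+1)(d+2)(d+3)}\le9\big(\mathbb E\operatorname{tr}(A\psi)^2\big)^2.$$
Minkowski's inequality yields $(\mathbb ES_2^2)^{1/2}\le3\,\mathbb ES_2$. ∎

*Proof of Lemma 5.2.* Complete positivity and $\Phi(\psi)\preceq e^t\beta$ give
$$\begin{pmatrix}\Phi(|b\rangle\langle b|)&\Phi(|b\rangle\langle\psi|)\\\Phi(|\psi\rangle\langle b|)&e^t\beta\end{pmatrix}\succeq0.$$
Hence $\Phi(|b\rangle\langle\psi|)$ vanishes on $\ker\beta$, which proves the factorization. The Schur complement gives $\mathsf R(b)\mathsf R(b)^\dagger\preceq e^t\Phi(|b\rangle\langle b|)$, and taking traces gives the norm bound. The range of $\mathsf R$ consists of block-diagonal matrices, so it has dimension at most $kq^2$. ∎

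*Proof of Lemma 5.3.* Let $v$ be an independent Haar-random unit vector in $\mathbb C^q$. We estimate $\mathbb E\langle v|\Phi(\psi)|v\rangle^{-2q}$ in two ways.

First fix $v$. Then $\langle v|\Phi(\psi)|v\rangle=\operatorname{tr}(M\psi)$ for some $0\preceq M\preceq I$. Mixedness preservation gives $\operatorname{tr}M=r:=d/q\ge4q$. Thus $M$ is a convex combination of rank-$r$ projectors. For such a projector, the overlap with $\psi$ has the $\operatorname{Beta}(r,d-r)$ distribution. By convexity,
$$\mathbb E_\psi\operatorname{tr}(M\psi)^{-2q}\le\prod_{j=1}^{2q}\frac{d-j}{r-j}\le(2q)^{2q}.$$

Next fix $\psi$, and note that $u\le1$. Let $v_0$ be a unit eigenvector for the least eigenvalue of $\Phi(\psi)$, and put $\zeta=1-|\langle v_0|v\rangle|^2$. Then $\Pr[\zeta\le u]=u^{q-1}$. Conditioned on any value $\zeta\le u$, the mean of $\langle v|\Phi(\psi)|v\rangle$ is at most $u/q+\zeta/(q-1)\le3u/q$. Jensen's inequality gives
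$$\mathbb E_v\langle v|\Phi(\psi)|v\rangle^{-2q}\ge(q/3)^{2q}\,u^{-(q+1)}.$$
If $u=0$, the same argument with arbitrarily small positive thresholds shows that the left side is infinite.

Together, the two estimates give $\mathbb Eu^{-(q+1)}\le6^{2q}$. Since $q+1\ge2$, it follows that $(\mathbb Eu^{-2})^{1/2}\le36$. ∎

## References

- [ACT20] J. Acharya, C. Canonne, H. Tyagi. Inference under information constraints I. *IEEE Trans. Inf. Theory*, 2020.
- [ALL22] A. Anshu, Z. Landau, Y. Liu. Distributed quantum inner product estimation. *STOC*, 2022.
- [AS24] S. Arunachalam, L. Schatzki. Distributed inner product estimation with limited quantum communication. arXiv:2410.12684.
- [BGL14] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- [BHÖ19] L. P. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. arXiv:1902.02890.
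- [BOW19] C. Bădescu, R. O'Donnell, J. Wright. Quantum state certification. *STOC*, 2019.
- [CDSW26] K. Chen, M. Doosti, R. Sweke, C. Wadhwa. Distributed quantum property testing with quantum carrier pigeons. arXiv:2609.08864.
- [Che26] K. Chen. Distributed property testing with (quantum) carrier pigeons: tight bounds on state certification. arXiv:2606.31753.
- [DS01] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces I*, 2001.
- [DSW26] M. Doosti, R. Sweke, C. Wadhwa. Distributed quantum property testing with communication constraints. arXiv:2604.05962.
- [GHYZ24] W. Gong, J. Haferkamp, Q. Ye, Z. Zhang. On the sample complexity of purity and inner product estimation. arXiv:2410.12712.
- [HMS15] A. Harrow, A. Montanaro, A. Short. Limitations on quantum dimensionality reduction. *Int. J. Quantum Inf.*, 2015.
- [HW12] P. Hayden, A. Winter. Weak decoupling duality and quantum identification. *IEEE Trans. Inf. Theory*, 2012.
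- [LW26] J. Lee, C. Wadhwa. Optimal purity estimation with incoherent measurements. arXiv:2609.40248.
- [Mec19] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.
- [OW15] R. O'Donnell, J. Wright. Quantum spectrum testing. *STOC*, 2015.
- [OW25] R. O'Donnell, C. Wadhwa. Instance-optimal quantum state certification with entangled measurements. Preprint, 2025.
- [Sen18] P. Sen. A quantum Johnson–Lindenstrauss lemma via unitary t-designs. Preprint, 2018.
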